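\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\FE}{\texttt{FE}}
\newcommand{\BE}{\texttt{BE}}
\newcommand{\SAT}{\texttt{SAT}}
\newcommand{\UNSAT}{\texttt{UNSAT}}
\newcommand{\subsumes}{\texttt{subsumes}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}

\title{Symbolic Execution of Constrained Horn Clauses\\ via Maximal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained Horn clauses (CHCs) can be executed symbolically, either forward from the facts or backward from the goals. Weiser, Esen and R\"ummer formalize both directions as resolution with subsumption and show that fair executions are refutationally complete. We give a short, self-contained proof of this result, for linear and non-linear clauses, every sound subsumption test and every fair strategy. If no conflict is found, then the derived facts and goals have a least model and a maximal model. In the forward direction the least model satisfies the rules, and in the backward direction every maximal model does. Each claim takes one resolution step. We make explicit one assumption on the background theory, which holds for all complete theories and without which the result is false. Under the same assumption, we obtain a first-order definable model whenever backward execution reports a finite clause set satisfiable, even if the goals are non-linear.
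\end{abstract}

\noindent\textbf{Keywords:} Constrained Horn clauses, Symbolic execution, Resolution, Subsumption, Refutational completeness, Maximal models

\section{Introduction}\label{sec:intro}

Constrained Horn clauses (CHCs) express the safety of a program as a satisfiability problem: facts describe the initial states, rules describe the computation steps, and goals exclude the errors~\cite{BGMR15}. Weiser, Esen and R\"ummer~\cite{WER26} study two resolution procedures for this problem. \emph{Forward execution} (\FE) derives new facts, and \emph{backward execution} (\BE) derives new goals. Both may discard a resolvent that follows from the facts or goals already present. Their main result~\cite[Theorems~1 and~4]{WER26} is that a fair execution of either procedure returns \UNSAT{} exactly if its input is unsatisfiable.

The proofs in~\cite{WER26} start from a refutation in the calculus without subsumption, whose completeness is taken from the literature, and show that the actual execution keeps up with it. The backward case is the difficult one. It needs a lemma stating that hyper-SLD-resolution is monotone with respect to entailment, an iteration of this lemma along the refutation, and a substitution argument that turns an entailment between goals into a conflict. The closest earlier result, on query rewriting with pruning~\cite{KLMT15}, is also proved by simulating the unpruned calculus.

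In this article we construct a model directly from an execution that does not return \UNSAT. We set the rules aside and choose a \emph{maximal} model of the facts and the derived goals. If this model violated a rule, it would also violate a resolvent of that rule and a derived goal. This is impossible, since by fairness the derived goals entail all such resolvents. The proof needs no completeness theorem for another calculus, no monotonicity lemma, no simulation of derivations, and no analysis of entailment between goals.

Extremal models are a classical tool in completeness proofs for resolution; see Robinson~\cite{Rob65} and, for the use of Zorn's lemma, Bezem~\cite{Bez90}. The observation made here is that, for \BE, the argument needs resolvents only to be \emph{entailed}, and not to be present. Subsumption therefore causes no additional work.

One qualification is necessary. The theorems in~\cite{WER26} are stated without any condition on the background theory, and in that generality they are false. We assume that the theory has a \emph{reference structure} (Definition~\ref{def:ref}). Every complete theory has one, and the theorems hold for all clause sets if and only if one exists.

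Our contributions are:
\begin{enumerate}[label=(\arabic*)]
\item A short proof that fair executions of \FE{} and \BE{} are refutationally complete over every theory with a reference structure (Lemma~\ref{lem:limit}, Theorems~\ref{thm:fe} and~\ref{thm:be}).
\item Over the same theories, explicit formulas, in general with quantifiers, that define a model when \BE{} returns \SAT{} on a finite input (Theorem~\ref{thm:model}). Model construction for non-linear goals was left open in~\cite[Section~5.3]{WER26}.
\item A proof that the condition on the theory is necessary, and a form of completeness that holds without it (Section~\ref{sec:theories}).
\end{enumerate}
The proof in~(1) does not depend on~(2) or~(3).

\subsection{Motivating Example}\label{sec:motivating}

The following clauses over the integers are unsatisfiable. The rule and the goal are taken from~\cite[Section~5.2]{WER26}.
\[
  Q(x) \leftarrow x = 0, \qquad
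  P(x) \leftarrow Q(x), \qquad
  \bot \leftarrow P(x) \land P(y) \land x \geq y .
\]
The fact and the goal alone have a unique maximal model~$I$, in which $Q$ holds everywhere and $P$ nowhere. This model violates the instance $P(0) \leftarrow Q(0)$ of the rule. Since $I$ is maximal, some goal must prevent us from adding $P(0)$ to it; here it is the given goal with $x = y = 0$. Under this assignment both body atoms have the value $P(0)$. Resolving both with the rule gives, after simplification,
\[
  \bot \leftarrow Q(x) \land Q(y) \land x \geq y .
\]
This resolvent is false in $I$, while the old goal is true in $I$. No sound subsumption test can therefore discard it.

It matters that we resolve \emph{all} atoms with the value $P(0)$. Resolving only one leaves a $P$-atom in the body, and the resolvent then follows from the old goal.

\section{Preliminaries}\label{sec:prelim}

\subsection{First-Order Logic}

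As in~\cite{WER26}, a background theory $\calT$ consists of a many-sorted signature $\Sigma_\calT$ with equality and a class $\calM_\calT$ of $\Sigma_\calT$-structures, which we take to be non-empty. \emph{Constraints} are $\Sigma_\calT$-formulas. They may be restricted to any class that contains the equations and is closed under conjunction and variable renaming. Satisfiability and entailment ($\vDash$) refer to the extensions of structures in $\calM_\calT$ by interpretations of additional, \emph{uninterpreted} predicates.

\begin{definition}\label{def:ref}
A structure $M \in \calM_\calT$ is a \emph{reference structure} if every constraint that is satisfiable in $M$ is satisfiable in each structure of $\calM_\calT$.
\end{definition}

If $\calT$ is given by a single structure, such as the integers, or more generally is complete, then each of its structures is a reference structure. In Sections~\ref{sec:prelim}--\ref{sec:backward} we assume that $\calT$ has a reference structure, and we fix one, $M$.

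\subsection{Constrained Horn Clauses (CHCs)}

A CHC is a universally closed implication $H \leftarrow B \land \varphi$, where $\varphi$ is a constraint, $B$ is a finite conjunction of uninterpreted atoms, and $H$ is an uninterpreted atom or~$\bot$. It is a \emph{goal} if $H = \bot$. Otherwise it is a \emph{fact} if $B$ is empty, and a \emph{rule} if $B$ is not.

A \emph{ground atom} is an expression $P(\bar a)$, where $P$ is uninterpreted and $\bar a$ is a tuple of elements of $M$ of the appropriate sorts. Every assignment that satisfies $\varphi$ in $M$ yields an \emph{instance} $h \leftarrow X$ of the clause: $h$ is the value of $H$, and $X$ is the finite \emph{set} of values of the atoms of $B$. We identify an extension of $M$ with the set $I$ of ground atoms that it makes true. Thus $I$ satisfies a clause if and only if $X \subseteq I$ implies $h \in I$ for each instance $h \leftarrow X$, where $\bot$ never belongs to $I$. By a \emph{model} we mean such a set $I$, and we order models by inclusion.

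\subsection{Calculi and Resolution}

Both calculi of~\cite{WER26} are cases of the following inference, whose premises are renamed so that no two share a variable:
\begin{equation}\label{eq:res}
\frac{\displaystyle
  H \leftarrow \bigwedge_{i=1}^n P_i(\bar s_i) \land B \land \varphi
  \qquad\quad
  P_i(\bar t_i) \leftarrow A_i \land \psi_i \quad (1 \leq i \leq n)
}{\displaystyle
  H \leftarrow B \land \bigwedge_{i=1}^n A_i \land \varphi \land
  \bigwedge_{i=1}^n (\psi_i \land \bar s_i = \bar t_i)
}
\end{equation}
\emph{Unit hyper-resolution} is the case in which $B$ and all $A_i$ are empty; we allow $n = 0$. \emph{Hyper-SLD-resolution} is the case $H = \bot$.

The inference is sound over every structure. If the body and constraint of the conclusion hold, then the right premises make all $P_i(\bar s_i)$ true, and the left premise gives~$H$.

Suppose now that we choose an instance of each premise, such that $P_i(\bar s_i)$ and $P_i(\bar t_i)$ have the same value for every~$i$. The chosen assignments concern disjoint variables, and their union satisfies the constraint of the conclusion. It therefore yields an instance of the conclusion. We refer to this observation as \emph{lifting}.

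\section{Symbolic Execution as Saturation}\label{sec:saturation}

We recall the two procedures of~\cite{WER26} and describe the clauses that they accumulate.

\subsection{The Algorithms of \FE{} and \BE{}}

A \emph{state} $\calF \mid \calR \mid \calG$ consists of sets of facts, rules and goals. The initial state is the partition of the input~$\calC$. The procedures use a test \subsumes, of which we need only soundness: if $\subsumes(\calS, D)$ is true, then $\calS \vDash D$.
\begin{itemize}
\item In \FE, the \emph{candidates} of a state are the unit hyper-resolvents of a rule in $\calR$ with facts in~$\calF$. A candidate $D$ is \emph{subsumed} if $\subsumes(\calF, D)$ is true.
\item In \BE, the \emph{candidates} are the hyper-SLD-resolvents of a goal in $\calG$ with rules in~$\calR$. A candidate $D$ is \emph{subsumed} if $\subsumes(\calG, D)$ is true.
\item In both, a \emph{conflict} is a unit hyper-resolvent $\bot \leftarrow \varphi(\bar x)$ of a goal in $\calG$ with facts in $\calF$ such that $\vDash \exists \bar x.\, \varphi(\bar x)$.
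\end{itemize}
There are three transitions:
\begin{center}
\begin{tabular}{ll}
Unfold & add to the state a candidate that is not subsumed;\\
UNSAT & return \UNSAT{} if there is a conflict;\\
SAT & return \SAT{} if there is no conflict and all candidates are subsumed.
\end{tabular}
\end{center}
An \emph{execution} applies transitions forever or until it returns. As in the proofs of~\cite{WER26}, it is understood that an execution which has reached a conflict eventually returns \UNSAT.

\begin{definition}
An execution is \emph{fair} if every candidate of each of its states is subsumed in that state or in a later one.
\end{definition}

\subsection{Limits of Fair Executions}

Given an execution, let $\calF^*$ and $\calG^*$ be the sets of all facts and all goals that occur in its states. Let $\calS = \calF^* \cup \calG^*$, and let $I_0$ be the set of heads of instances of facts in~$\calF^*$. Note that $\calC \subseteq \calS \cup \calR$. Since states only grow, any finitely many clauses of $\calS$ are present from some state on.

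\begin{lemma}\label{lem:limit}
Let $\calT$ have a reference structure, and consider a fair execution of \FE{} or \BE{} on~$\calC$. If it returns \UNSAT, then $\calC$ is unsatisfiable. Otherwise:
\begin{enumerate}[label=(\alph*)]
\item $\calS$ entails every candidate of $\calF^* \mid \calR \mid \calG^*$;
\item $I_0$ is the least model of $\calS$.
\end{enumerate}
\end{lemma}

\begin{proof}
A conflict is false in every structure, and it follows from $\calC$ by the soundness of~\eqref{eq:res}. This proves the first claim.

(a) The candidate has finitely many premises, so it is a candidate of some state. By fairness it is subsumed in some state, and hence entailed by a subset of~$\calS$.

(b) By definition, $I_0$ is the least model of $\calF^*$. Suppose that a goal in $\calG^*$ has an instance $\bot \leftarrow X$ with $X \subseteq I_0$. By lifting, this goal and suitable facts in $\calF^*$ have a unit hyper-resolvent whose constraint is satisfiable in~$M$. As $M$ is a reference structure, this resolvent is a conflict of some state. Then the execution returns \UNSAT, contrary to the assumption.
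\end{proof}

In both directions, it only remains to find a model of $\calS$ that satisfies the rules.

\section{Forward Execution by Least Models}\label{sec:forward}

For \FE, the least model works. This is the usual least-model argument for Horn clauses~\cite{vEK76,JM94}, applied to the limit of the execution.

\begin{theorem}\label{thm:fe}
Let $\calT$ have a reference structure. A fair execution of \FE{} on $\calC$ returns \UNSAT{} if and only if $\calC$ is unsatisfiable.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:limit}, it suffices to show that $I_0$ satisfies $\calR$ if the execution does not return \UNSAT. Let $h \leftarrow X$ be an instance of a rule with $X \subseteq I_0$. By lifting, this rule and suitable facts in $\calF^*$ have a unit hyper-resolvent with the instance $h \leftarrow \emptyset$. By Lemma~\ref{lem:limit}(a) and~(b), this resolvent is true in $I_0$. Hence $h \in I_0$.
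\end{proof}

\section{Backward Execution by Maximal Models}\label{sec:backward}

Since \BE{} derives no facts, $I_0$ need not satisfy the rules. We therefore enlarge it as far as the goals permit.

\subsection{Refutational Completeness of \BE{}}

\begin{theorem}\label{thm:be}
Let $\calT$ have a reference structure. A fair execution of \BE{} on $\calC$ returns \UNSAT{} if and only if $\calC$ is unsatisfiable. If it does not return \UNSAT, then every model of $\calS$ is contained in a maximal one, and every maximal model of $\calS$ satisfies~$\calC$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:limit}, it suffices to prove the last sentence. The union of a non-empty chain of models of $\calS$ is again a model: it satisfies the facts, and if it contained the finite body of a goal instance, so would a member of the chain. By Zorn's lemma, every model of $\calS$ is contained in a maximal one.

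Let $I$ be a maximal model of $\calS$, and suppose that a rule $R \in \calR$ has an instance $h \leftarrow X$ with $X \subseteq I$ and $h \notin I$. By maximality, $I \cup \{h\}$ violates a clause of $\calS$, which must be a goal~$G$. Fix an assignment that yields an instance $\bot \leftarrow Y$ of $G$ with $Y \subseteq I \cup \{h\}$. Since $I$ satisfies $G$, we have $h \in Y$. In one hyper-SLD step, resolve every body atom of $G$ whose value is $h$ with a copy of~$R$. By lifting, the resolvent has the instance
\[
  \bot \leftarrow (Y \setminus \{h\}) \cup X .
\]
This body is contained in $I$, so the resolvent is false in a model of~$\calS$. This contradicts Lemma~\ref{lem:limit}(a).
\end{proof}

This completes the proof of refutational completeness. If there are only countably many ground atoms, Zorn's lemma can be avoided: go through the atoms in order, and add each one whose addition violates no goal.

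\subsection{Constructing Models from \BE{}}\label{sec:models}

The maximal models above are not given by formulas, but their intersection is. Suppose that \BE{} returns \SAT{} on a finite input. Then $\calS$ is finite. The execution is also fair, because every candidate remains a candidate and is subsumed in the last state.

\begin{definition}\label{def:sol}
For a predicate $Q$, let $\iota_Q(\bar u)$ be the disjunction of the formulas $\exists \bar z.\,(\psi \land \bar u = \bar t)$ over all facts $Q(\bar t) \leftarrow \psi$ in $\calF^*$, where $\bar z$ lists the variables of the fact.

Let $P$ be a predicate, let $\bar x$ be fresh variables for its arguments, and let $G \in \calG^*$ be a goal $\bot \leftarrow \bigwedge_i P_i(\bar s_i) \land \varphi_G$ with variables~$\bar y_G$. Let $\delta_i$ be $\neg(\bar s_i = \bar x)$ if $P_i = P$, and $\top$ otherwise. Form the conjunction of all goals in $\calG^*$, each universally closed with fresh variables, and replace every uninterpreted atom $Q(\bar r)$ in it by
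\begin{equation}\label{eq:replace}
  \iota_Q(\bar r) \lor \bigvee_{i \,:\, P_i = Q} (\bar r = \bar s_i \land \delta_i).
\end{equation}
Call the result $\mathit{ok}_{P,G}(\bar x, \bar y_G)$, and define the $\Sigma_\calT$-formula
\[
  \mathit{sol}_P(\bar x) \;=\;
  \bigwedge_{G \in \calG^*} \neg \exists \bar y_G.\,
  \bigl(\varphi_G \land \mathit{ok}_{P,G}(\bar x, \bar y_G)\bigr).
\]
\end{definition}

\begin{theorem}\label{thm:model}
Let $M$ be a reference structure of $\calT$, and let \BE{} return \SAT{} on a finite set~$\calC$. Interpreting each predicate $P$ by $\mathit{sol}_P$ in $M$ gives a model of~$\calC$.
\end{theorem}

\begin{proof}
Let $K$ be the intersection of the maximal models of $\calS$. By Lemma~\ref{lem:limit}(b) and Theorem~\ref{thm:be}, there is at least one of them, and each satisfies~$\calC$. Horn clauses are preserved under intersections of non-empty families of models, so $K$ satisfies~$\calC$. We claim that, for every ground atom~$h$,
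\begin{equation}\label{eq:K}
  h \notin K \iff
  \begin{array}{l}
  \text{some goal in $\calG^*$ has an instance $\bot \leftarrow Y$}\\
  \text{such that $I_0 \cup (Y \setminus \{h\})$ satisfies $\calG^*$.}
  \end{array}
\end{equation}
If a maximal model $I$ omits $h$, then there is a goal instance $\bot \leftarrow Y$ with $Y \subseteq I \cup \{h\}$. The set $I_0 \cup (Y \setminus \{h\})$ is contained in $I$ and therefore satisfies~$\calG^*$. Conversely, if this set satisfies $\calG^*$, then it is a model of $\calS$ and is contained in a maximal one. That model cannot contain all of $Y$, so it omits~$h$.

Finally, let $h = P(\bar a)$. Assign $\bar a$ to $\bar x$, and assign to $\bar y_G$ values that satisfy $\varphi_G$ and yield the instance $\bot \leftarrow Y$. The formulas~\eqref{eq:replace} then describe the set $I_0 \cup (Y \setminus \{h\})$, and $\mathit{ok}_{P,G}$ says that this set satisfies~$\calG^*$. By~\eqref{eq:K}, $\mathit{sol}_P(\bar a)$ holds if and only if $h \in K$.
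\end{proof}

\begin{example}
Over the integers, take the facts $P(0)$ and $Q(10)$ and the clauses
\[
  P(x-2) \leftarrow P(x), \qquad
  Q(y+2) \leftarrow Q(y), \qquad
  \bot \leftarrow P(x) \land Q(y) \land x \geq y .
\]
The goal entails all candidates, so \BE{} returns \SAT{} at once if \subsumes{} recognizes this. There is no greatest model. The maximal models interpret $P(x)$ by $x < k$ and $Q(y)$ by $y \geq k$, for $k = 1, \dots, 10$. Hence $\mathit{sol}_P(x)$ is equivalent to $x \leq 0$, and $\mathit{sol}_Q(y)$ to $y \geq 10$.
\end{example}

\section{Background Theories}\label{sec:theories}

We now drop the standing assumption on $\calT$. Consider the integers with a constant $c$ whose value varies over the structures of the theory. The set $\{\bot \leftarrow c = 0,\ \bot \leftarrow c \neq 0\}$ is unsatisfiable. Neither constraint holds in all structures, so there is no conflict, and both procedures return \SAT. A similar failure occurs in every theory that we have excluded.

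\begin{proposition}\label{prop:necessary}
If $\calT$ has no reference structure, then \FE{} and \BE{} return \SAT{} on some unsatisfiable set of CHCs. The set can be chosen finite if all $\Sigma_\calT$-formulas are constraints, or if $\calM_\calT$ is the class of models of a set of first-order sentences.
\end{proposition}

\begin{proof}
Let $\calC$ consist of all goals $\bot \leftarrow \varphi(\bar x)$ with $\nvDash \exists \bar x.\,\varphi(\bar x)$. A structure in $\calM_\calT$ that satisfies $\calC$ would be a reference structure, so $\calC$ is unsatisfiable. No subset of $\calC$ has a conflict or a rule to resolve with, so both procedures return \SAT{} on every subset.

If all formulas are constraints, take a sentence $\sigma$ on which two structures of $\calM_\calT$ disagree. Then $\{\bot \leftarrow \sigma,\ \bot \leftarrow \neg\sigma\}$ is an unsatisfiable subset of~$\calC$. If $\calM_\calT$ is axiomatized, a finite unsatisfiable subset exists by compactness.
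\end{proof}

For arbitrary theories, completeness still holds one structure at a time, in the manner of B\"urckert~\cite{Bur94}.

\begin{proposition}\label{prop:general}
Let $\calT$ be any theory, let $M \in \calM_\calT$, and consider a fair execution of \FE{} or \BE{} on~$\calC$. No extension of $M$ satisfies $\calC$ if and only if some unit hyper-resolvent of a goal in $\calG^*$ with facts in $\calF^*$ has a constraint that is satisfiable in~$M$.
\end{proposition}

\begin{proof}
Such a resolvent follows from $\calC$ and is false in $M$. If none exists, then the execution does not return \UNSAT, and the lifting step in the proof of Lemma~\ref{lem:limit}(b) shows that $I_0$, formed over $M$, is the least model of~$\calS$. Definition~\ref{def:ref} was used nowhere else, so the proofs of Theorems~\ref{thm:fe} and~\ref{thm:be} give a model of $\calC$ over~$M$.
\end{proof}

\section{Related Work}\label{sec:related}

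\subsection{CHC Solving and Query Rewriting}

The procedures \FE{} and \BE, their notion of fairness, and the completeness statements are due to Weiser, Esen and R\"ummer~\cite{WER26}. They also extract models from \FE, and from \BE{} when the goals are linear. Bromberger, Leutgeb and Weidenbach~\cite{BLW23} construct symbolic models for CHCs that are saturated in a different sense, namely under ordered resolution.

K\"onig, Lecl\`ere, Mugnier and Thomazo~\cite{KLMT15} study backward chaining with pruning for existential rules, without a background theory. They observe that rewriting one piece of a query at a time is incompatible with pruning, which is the phenomenon at the end of Section~\ref{sec:motivating}, and they repair this by aggregating unifiers. Their \emph{prunability} plays the role of the monotonicity lemma in~\cite[Lemma~3]{WER26}. Both proofs combine such a property with the completeness of the unpruned calculus, whereas ours uses neither.

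Intersecting maximal consistent sets of atoms is the idea behind the IAR semantics for inconsistent knowledge bases, for which Lembo et al.~\cite{LLRRS15} give first-order rewritings. Section~\ref{sec:models} applies this idea to the set of all ground atoms. Theorem~\ref{thm:be} is what makes the intersection satisfy the rules.

\subsection{Resolution and Logic Programming}

The least-model semantics used for \FE{} is due to van Emden and Kowalski~\cite{vEK76}. Its extension to constraints is surveyed by Jaffar and Maher~\cite{JM94}, and Definition~\ref{def:ref} is a weak form of the satisfaction completeness used in that literature.

The choice of a maximal model in Theorem~\ref{thm:be} is dual to the classical completeness argument for Robinson's positive resolution~\cite{Rob65}, as presented by Harrison~\cite{Har09}. That argument starts from a minimal model of the positive clauses. Bezem~\cite{Bez90} uses Zorn's lemma to prove several strategies of ground resolution complete for clause sets of any cardinality. The standard redundancy criterion of Bachmair and Ganzinger~\cite{BG01} requires entailment by \emph{smaller} clauses in a well-founded order. It does not directly cover \subsumes, which is not restricted by any order.

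\section{Conclusion}\label{sec:conclusion}

Over a theory with a reference structure, the facts and goals of a fair execution without conflicts are satisfiable and entail all candidates. One resolution step then shows that their least model, for \FE, or any maximal model, for \BE, satisfies the input. When \BE{} returns \SAT{} on a finite input, the intersection of the maximal models is moreover first-order definable. The defining formulas contain quantifiers, and we have not studied the cost of eliminating them in practice.

\begin{thebibliography}{99}

\bibitem{BGMR15}
N.~Bj{\o}rner, A.~Gurfinkel, K.~McMillan, A.~Rybalchenko.
Horn clause solvers for program verification.
In \emph{Fields of Logic and Computation II}, LNCS 9300, pp.~24--51. Springer, 2015.

\bibitem{WER26}
J.~Weiser, Z.~Esen, P.~R\"ummer.
Symbolic execution of constrained Horn clauses.
arXiv:2610.03345, 2026.

\bibitem{KLMT15}
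M.~K\"onig, M.~Lecl\`ere, M.-L.~Mugnier, M.~Thomazo.
Sound, complete and minimal UCQ-rewriting for existential rules.
\emph{Semantic Web} 6(5):451--475, 2015. arXiv:1311.3198.

\bibitem{Rob65}
J.~A.~Robinson.
Automatic deduction with hyper-resolution.
\emph{International Journal of Computer Mathematics} 1:227--234, 1965.

\bibitem{Bez90}
M.~Bezem.
Completeness of resolution revisited.
\emph{Theoretical Computer Science} 74:227--237, 1990.

\bibitem{vEK76}
M.~H.~van Emden, R.~A.~Kowalski.
The semantics of predicate logic as a programming language.
\emph{Journal of the ACM} 23(4):733--742, 1976.

\bibitem{JM94}
J.~Jaffar, M.~J.~Maher.
Constraint logic programming: a survey.
\emph{Journal of Logic Programming} 19/20:503--581, 1994.

\bibitem{Bur94}
H.-J.~B\"urckert.
A resolution principle for constrained logics.
\emph{Artificial Intelligence} 66(2):235--271, 1994.

\bibitem{BLW23}
M.~Bromberger, L.~Leutgeb, C.~Weidenbach.
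Symbolic model construction for saturated constrained Horn clauses.
arXiv:2305.05064, 2023.

\bibitem{LLRRS15}
D.~Lembo, M.~Lenzerini, R.~Rosati, M.~Ruzzi, D.~F.~Savo.
Inconsistency-tolerant query answering in ontology-based data access.
\emph{Journal of Web Semantics} 33:3--29, 2015.

\bibitem{Har09}
J.~Harrison.
\emph{Handbook of Practical Logic and Automated Reasoning}.
Cambridge University Press, 2009.

\bibitem{BG01}
L.~Bachmair, H.~Ganzinger.
Resolution theorem proving.
In \emph{Handbook of Automated Reasoning}, vol.~I, pp.~19--99. Elsevier and MIT Press, 2001.

\end{thebibliography}

\end{document}
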